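# The equivalent kernel of a spline estimate with an analytic covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cubic smoothing spline behaves as a translation kernel estimate, with a correction confined to a few bandwidths from the boundary [Messer (1991)]. We find the equivalent kernel when the penalty comes from a Gaussian, inverse multiquadric or other covariance whose log spectral density is asymptotic to $-c|\xi|^\alpha$, $\alpha\ge1$. The region is a compact subset of $\mathbb R^d$ satisfying a cone condition, and the length scale may be fixed or shrinking. The design is dense relative to the bandwidth, with a positive continuous limiting density. At every interior point the rescaled weight function converges to an ideal low-pass filter, whose pass band is a convex body determined by an obstacle problem for plurisubharmonic functions. At analytic faces and corners the limit is a Bessel kernel. Exact asymptotic covariances follow. For a fixed length scale the boundary affects the whole region, and the usual translation kernel understates the variance at every interior point.

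*Key words and phrases.* Equivalent kernel, spline, Gaussian process regression, boundary effects.

## 1. Introduction

Suppose that a function $f$ on a compact set $E\subset\mathbb R^d$ is to be recovered from data $Y_i=f(X_i)+\varepsilon_i$, $i=1,\dots,n$. The design points are regarded as fixed and have limiting density $\rho$. Let $H$ be the Hilbert space with reproducing kernel $\Phi((x-t)/\ell)$, where $\Phi$ is a covariance function and $\ell$ a length scale. The spline estimate $\hat f$ minimizes

$$\frac1n\sum_{i=1}^n(Y_i-g(X_i))^2+\lambda\|g\|_H^2 .$$

It is also called the kernel ridge or Gaussian process regression estimate. It has the form

$$\hat f(x)=\frac1n\sum_{i=1}^nW(x,X_i)Y_i,\tag{1.1}$$

and our object is the weight function $W$.

For the classical penalty $\int(g'')^2$ on an interval, $W$ is well understood. Silverman (1984) approximated it by a fixed kernel with bandwidth $(\lambda/\rho(x))^{1/4}$. For equally spaced data, Messer (1991) obtained a much closer approximation by a translation kernel plus boundary terms, which decay exponentially on the scale of the bandwidth. Later developments include Nychka (1995) and Schwarz and Krivobokova (2016).

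Many of the penalties in use are of infinite order. We consider covariances whose spectral density $S$ satisfies $\log S(\xi)\sim-2|\xi|^\alpha$ with $\alpha\ge1$; the constant 2 only normalizes $\ell$. The Gaussian $e^{-|x|^2/8}$ has $\alpha=2$. The inverse multiquadrics $(4+|x|^2)^{-\beta}$, $\beta>0$, have $\alpha=1$. They include the Poisson kernel, which gives a flat analogue of the harmonic splines of Parker and Shure (1982), the application mentioned by Messer.

The standard approximation for such penalties replaces $E$ by $\mathbb R^d$ and takes Fourier transforms [Sollich and Williams (2005); Rasmussen and Williams (2006), Section 7.1]. Put

$$L=\tfrac12\log(\ell^d/\lambda),\qquad b_0=\ell L^{-1/\alpha},\qquad a_n=Lb_0.\tag{1.2}$$

For large $L$ that calculation gives a translation kernel which passes the frequencies $|\xi|\le1/b_0$ and removes the rest.

We shall see that the boundary layer neglected in this calculation has width of order $a_n$, which is $L$ bandwidths. Let $\ell$ be bounded, $L\to\infty$ and $a_n\to a\in[0,\infty]$. Under the conditions on the region and design given in Section 3, we find the limit of $W$ at every interior point and at every analytic face or corner. There are three regimes.

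- If $a=0$, the translation kernel is correct at fixed interior points. Within the layer it is replaced by a filter with a larger, variable pass band.
- If $0<a<\infty$, the pass band is larger at every interior point and depends on the shape of $E$. This covers inverse multiquadrics with fixed $\ell$, and the Gaussian with $\ell$ proportional to $L^{-1/2}$.
- If $a=\infty$, even the order of the bandwidth changes. This covers the Gaussian with fixed $\ell$.

In no regime does the limiting pass band depend on $\rho$.

The closest earlier results concern eigenvalues and polynomials. Widom (1964) found a corresponding trichotomy for the eigenvalues of a fixed convolution kernel on an interval. When $a=\infty$ the estimate resembles polynomial regression of growing degree; for fixed degree, compare the flat limit of Barthelmé, Amblard, Tremblay and Usevich (2023). Local limits of polynomial reproducing kernels have been obtained by Lubinsky (2008) on the line, and by Kroó and Lubinsky (2013a, b) and Huang (2026) in several variables. The last paper identifies the interior limit as a Paley–Wiener kernel, and we claim no novelty for the form of the limit when $a=\infty$. For $a<\infty$ the limit depends on the penalty as well as the region, and the polynomial results do not determine it. Karvonen and Oates (2026) discuss other nonlocal effects of analytic covariances.

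Our approach is to determine how fast a function of bounded penalized norm can grow away from the real domain. This growth limits the frequencies that can occur near a point, and we show that all the permitted frequencies do occur. The use of normal families follows Lubinsky (2008). The construction of test functions by a Gaussian cutoff and a $\bar\partial$ correction is adapted from Berman and Ortega-Cerdà (2018), who used it to bound polynomial kernels up to constants.

Section 2 constructs the kernel and gives examples. Section 3 states the assumptions and theorems, which are proved in Section 4. Section 5 lists what remains open.

## 2. The kernel estimator

We say that a set satisfies the *cone condition* if it is a union of congruent copies of one nondegenerate parallelepiped. The closure of a bounded Lipschitz domain is an example. Let $0<a\le\infty$, and let $M\subset\mathbb R^d$ be a compact set satisfying the cone condition. When $a<\infty$ we also allow $M$ to be a closed convex cone with nonempty interior. We abbreviate plurisubharmonic to psh.

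For $a<\infty$ let

$$\phi(y)=a+\sup_{t\ge0}\,(t|y|-at^\alpha).\tag{2.1}$$

Then $\phi(y)\ge\max(a,|y|)$. Moreover $\phi(y)>|y|$ for $|y|<\alpha a$, with equality at $|y|=\alpha a$. Let $T=\{z\in\mathbb C^d:|\operatorname{Im}z|<a\}$ if $\alpha=1$, and $T=\mathbb C^d$ otherwise. Let $\mathcal U$ be the class of psh functions $v$ on $T$ such that

$$v\le0\ \text{ on }M,\qquad v(z)\le\phi(\operatorname{Im}z)\ \text{ on }T.$$

For $a=\infty$, take $T=\mathbb C^d$ and replace the second condition by the requirement that $v(z)-\log(1+|z|)$ be bounded above. In both cases put

$$u(z)=\sup_{v\in\mathcal U}v(z).$$

For $a=\infty$ this is the Siciak extremal function of $M$.

Call $x\in M$ a *regular point of order $q$* if there is a real analytic local diffeomorphism $\Psi$, with $\Psi(0)=x$ and $|\det\Psi'(0)|=1$, such that for small $w$

$$\Psi(w)\in M\iff w_1,\dots,w_q\ge0.$$

At an interior point we take $q=0$ and $\Psi(w)=x+w$. Every point of a ball, box or simplex is regular. Extend $\Psi$ holomorphically and let

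$$\Lambda(\zeta)=\Psi(\zeta_1^2,\dots,\zeta_q^2,\zeta_{q+1},\dots,\zeta_d).$$

Write $B$ for the closed unit ball of $\mathbb R^d$.

**PROPOSITION 2.1.** *At each regular point $x$ there is a norm $h$ on $\mathbb R^d$, even in each of the first $q$ coordinates, such that*

$$u(\Lambda(\zeta))=(1+o(1))\,h(\operatorname{Im}\zeta)\qquad\text{as }\zeta\to0\text{ in }\mathbb C^d.\tag{2.2}$$

*Define the pass band*

$$\Gamma=\Gamma_{M,a}(x)=\{\xi:\ \xi\cdot y\le h(y)\text{ for all }y\}.$$

*If $a<\infty$ and $x$ is interior, then $\Gamma\supset B$. Equality holds if $M=\mathbb R^d$, and the inclusion is strict if $M$ lies in a half-space.*

The equivalent kernel is

$$K(s,t)=\frac1{(2\pi)^d}\int_\Gamma\ \prod_{j\le q}\frac\pi2|\xi_j|J_0(\xi_js_j)J_0(\xi_jt_j)\prod_{j>q}e^{i\xi_j(s_j-t_j)}\,d\xi,\tag{2.3}$$

where $J_0$ is the Bessel function. For $q=0$ it equals $k_\Gamma(s-t)$, where $k_\Gamma(s)=(2\pi)^{-d}\int_\Gamma e^{i\xi\cdot s}d\xi$. The kernel estimate with pass band $\Gamma$ and bandwidth $b$ is

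$$\tilde f(x)=\frac1{nb^d\rho(x)}\sum_{i=1}^nk_\Gamma\Big(\frac{x-X_i}b\Big)Y_i.\tag{2.4}$$

**REMARK 1.** Let $\alpha=1$, $a<\infty$, $M=[-1,1]$ and $\beta=\pi/(2a)$. At an interior point, $\Gamma=[-\xi_0,\xi_0]$ with

$$\xi_0(x)=\frac{\pi\cosh\beta}{2\mathbf K(\operatorname{sech}\beta)}\,\big(\sinh^2\beta-\sinh^2\beta x\big)^{-1/2},$$

where $\mathbf K$ is the complete elliptic integral as a function of the modulus. To see this, reflect $\operatorname{Im}\int_0^z\xi_0$ evenly across the real axis. The result is bounded and harmonic in $T\setminus M$, and equals 0 on $M$ and $a$ on $\partial T$. By the maximum principle it is $u$.

**REMARK 2.** Let $\alpha=2$, $a=1$ and $M=[0,\infty)$. At $x>0$ the cutoff $\xi_0(x)>1$ solves

$$x=Z(\xi_0),\qquad Z(\xi)=\frac2\pi\Big(\xi\log\frac{\xi+1}{\xi-1}-2\Big).\tag{2.5}$$

Indeed, tracing the boundary shows that $Z$ maps the fourth quadrant conformally onto the part of the strip $0<y<2$ to the right of the curve $Z((0,1)-i0)$. On this curve $y=2\xi$. In that region take the harmonic function $v$ with $v_y+iv_x=Z^{-1}$ and $v(0)=0$.

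On the curve $v$ has the same gradient as $\phi=1+y^2/4$, and letting $x\to\infty$ shows that it has the same value. Since $v_x<0$, we have $v\le\phi$. Reflect $v$ evenly and continue it by $\phi$. The result belongs to $\mathcal U$, and equals $u$ by the maximum principle. Since $Z(\xi)\sim4/(3\pi\xi^2)$ at infinity, the cutoff at the endpoint, where $q=1$, is $4/\sqrt{3\pi}$.

**REMARK 3.** For $a=\infty$ and convex $M$, the norm $h$ at interior points is known; see Bedford and Taylor (1986) and Burns, Levenberg, Ma'u and Révész (2010). If $M$ is also symmetric, formula (3.7) of the latter paper shows that the pass band at the center is the polar body of $M$. For $M=[-1,1]^d$ it gives

$$\Gamma=\Big\{\xi:\ \sum_j|\xi_j|(1-x_j^2)^{1/2}\le1\Big\}.$$

Thus an isotropic covariance need not give an isotropic smoother, even at the center of the region.

## 3. Assumptions and results

Let $\mathcal Fg(\xi)=\int g(x)e^{-i\xi\cdot x}dx$, with the usual extension to distributions, and $S=\mathcal F\Phi$. The penalty is

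$$J(g)=\lambda\|g\|_H^2=\frac1{(2\pi)^d}\int|\mathcal Fg|^2P\,d\xi,\qquad P(\xi)=\frac{e^{-2L}}{S(\ell\xi)}.$$

We allow complex $g$, write $J(\cdot,\cdot)$ for the associated inner product, and put

$$\|g\|_n^2=\frac1n\sum_i|g(X_i)|^2+J(g),\qquad\|g\|^2=\int_E|g|^2\rho+J(g).$$

By the normal equations, (1.1) holds with $W$ the reproducing kernel of $(H,\|\cdot\|_n)$. Under normal errors and a centered Gaussian prior with covariance $\sigma^2(n\lambda)^{-1}\Phi((x-t)/\ell)$, the posterior mean is $\hat f$ and the posterior covariance is $\sigma^2W/n$.

**ASSUMPTION 1.** The set $E$ is compact and satisfies the cone condition.

**ASSUMPTION 2.** The function $S$ is even, integrable and bounded away from 0 on compact sets. For some $\alpha\ge1$, $\log S(\xi)\sim-2|\xi|^\alpha$ as $|\xi|\to\infty$.

**ASSUMPTION 3.** As $n\to\infty$, $\ell$ is bounded, $L\to\infty$ and $a_n\to a\in[0,\infty]$.

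The bandwidth $b$ and an auxiliary parameter $N$ are

$$b=\begin{cases}b_0,&a<\infty,\\ L^{-1}\log a_n,&a=\infty,\end{cases}\qquad\qquad N=\begin{cases}L,&a=0,\\1/b,&a>0.\end{cases}$$

Thus $b\to0$ and $N\to\infty$.

**ASSUMPTION 4.** There is a positive continuous probability density $\rho$ on $E$ such that

$$\Delta_n:=\sup_g\Big|\frac1n\sum_ig(X_i)-\int_Eg\rho\Big|=o(b^{2d+2}),$$

where the supremum is over functions with Lipschitz constant at most 1 on $E$.

**ASSUMPTION 5.** The errors are i.i.d. with mean 0 and variance $\sigma^2\in(0,\infty)$.

**REMARK 4.** For almost every i.i.d. design from $\rho$, $\Delta_n=O(n^{-c})$ for some $c>0$. For such designs Assumption 4 holds whenever $a>0$ and $\lambda$ is at least a power of $1/n$. When $a=0$ it allows $b$ to decrease as a small power of $1/n$.

Fix a regular point $x$ of $E$, of order $q$ and with chart $\Psi$. Its tangent cone is $E_x=\Psi'(0)\{w:w_1,\dots,w_q\ge0\}$, which we give the chart $\Psi'(0)$ at the origin. Let

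$$x_n(s)=\Psi(bs_1^2/N,\dots,bs_q^2/N,\ bs_{q+1},\dots,bs_d).$$

We treat three cases.

- **(I)** $a>0$. Take $\Gamma=\Gamma_{E,a}(x)$.
- **(II)** $a=0$. Take $\Gamma=\Gamma_{E_x,1}(0)$, which is $B$ if $x$ is interior.
- **(III)** $a=0$, within the boundary layer. Fix $z_0$ in the interior of $E_x$. Take $\Gamma=\Gamma_{E_x,1}(z_0)$, replace $q$ by 0, and replace $x_n(s)$ by $x+a_nz_0+bs$.

In each case $K$ is given by (2.3). The main result is the following.

**THEOREM 3.1.** *Under Assumptions 1–4, in each of the cases* (I)–(III),

$$\rho(x)\,b^dN^{-q}\,W(x_n(s),x_n(t))\to K(s,t)$$

*uniformly for $s,t$ in bounded subsets of $\mathbb R^d$.*

The next theorem compares the two estimates. Write $x_n=x_n(0)$.

**THEOREM 3.2.** *Under Assumptions 1–5, the following hold in each of the cases* (I)–(III).

(a) *Uniformly for bounded $s,t$,*

$$\operatorname{cov}\big(\hat f(x_n(s)),\hat f(x_n(t))\big)=\frac{\sigma^2N^q}{nb^d\rho(x)}\,\{K(s,t)+o(1)\}.$$

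(b) *If $q=0$, then $\operatorname{var}(\hat f(x_n)-\tilde f(x_n))=o(\operatorname{var}\hat f(x_n))$.*

(c) *If $f\in H$ and $nJ(f)=O(1)$, then*

$$\frac{\hat f(x_n)-f(x_n)}{\sigma\{W(x_n,x_n)/n\}^{1/2}}$$

*is asymptotically standard normal. Hence the Bayesian interval at $x_n$ has asymptotically exact coverage.*

The condition in (c) holds for every $f\in H$ if $\ell$ is fixed and $\lambda=O(1/n)$.

**REMARK 5.** Write $|\Gamma|$ for volume. The translation kernel predicts the variance $v_0=\sigma^2|B|/\{n(2\pi b_0)^d\rho(x)\}$. By (a) and Proposition 2.1, at every interior point

$$\frac{\operatorname{var}\hat f(x)}{v_0}\to\begin{cases}1,&a=0,\\|\Gamma|/|B|>1,&0<a<\infty,\\\infty,&a=\infty.\end{cases}$$

For example, take the Gaussian covariance on $[-1,1]^d$, with $\ell$ fixed and $\lambda=\sigma^2/n$. Then $v_0$ has order $n^{-1}(\log n)^{d/2}$, while Remark 3 gives

$$\operatorname{var}\hat f(x)\sim\frac{\sigma^2}{n\rho(x)\,d!\,\pi^d\prod_j(1-x_j^2)^{1/2}}\Big(\frac{\log n}{\log\log n}\Big)^d.$$

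For the Gaussian on an interval with $a=0$, the ratio to $v_0$ at distance $a_nz_0$ from an endpoint tends to the value $\xi_0(z_0)$ given by (2.5). At the endpoint it is asymptotic to $4L/3$.

Finally, let $A=(W(X_i,X_j)/n)$ be the hat matrix.

**THEOREM 3.3.** *Suppose that Assumptions 1–4 hold, that $a>0$ and that every point of $E$ is regular. Then $V=\int_E|\Gamma_{E,a}(x)|\,dx$ is finite, and*

$$\operatorname{tr}A\sim\operatorname{tr}A^2\sim(2\pi b)^{-d}\,V.$$

**REMARK 6.** The proof also applies with $\rho\,dx$ in place of the empirical measure. The eigenvalues of $A$ are then $\nu_k/(\nu_k+\lambda)$, where the $\nu_k$ are the eigenvalues of the covariance on $L^2(E,\rho)$. Since $|1_{t>1/2}-t|\le2t(1-t)$ on $[0,1]$, the number of $\nu_k$ exceeding $\lambda$ is asymptotic to $(2\pi b)^{-d}V$. For $\alpha=\ell=1$ this gives

$$\log(1/\nu_k)\sim4\pi(k/V)^{1/d}.$$

On an interval, Remark 1 reduces this to the elliptic integral formula of Widom (1964). For related results on widths of classes of holomorphic functions, see Bandtlow and Nivoche (2022).

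## 4. Proofs of theorems

Throughout, $c$ and $C$ are positive constants independent of $n$, and $y$ is the imaginary part of the complex variable in use. The product $z\cdot z$ is bilinear. Standard facts on psh functions may be found in Klimek (1991).

We shall use the following *half-disc bound*, a case of the two-constants theorem. Let a function be subharmonic on $\{|\omega|\le r,\ \operatorname{Im}\omega\ge0\}$, at most 0 on the diameter, and at most $Q\ge0$ everywhere. Then it is at most $2Qt/r$ at $\omega=it$.

We begin with the extremal function.

**PROPOSITION 4.1.** (a) *Let $M'$ be a union of congruent copies of a parallelepiped $\Pi$. If $v$ is psh and at most $Q\ge0$ within distance $r$ of $M'$, and $v\le0$ on $M'$, then $v\le CQ\operatorname{dist}(\cdot,M')^{1/2}$ there. The constant depends only on $\Pi$ and $r$.*

(b) *The function $u$ is continuous and belongs to $\mathcal U$, and $u(\bar z)=u(z)$.*

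(c) *Let $O$ be open with compact closure in $T$. Let $v$ be continuous on $\bar O$ and psh in $O$. If $v\le a$ on $O$, $v\le0$ on $M\cap O$ and $v\le u$ on $\partial O$, then $v\le u$ on $O$.*

(d) *We have $u=0$ on $M$ and $u>0$ off $M$.*

**PROOF.** (a) After an affine map, a given copy of $\Pi$ is $[-1,1]^d$. The function $v(\cos\zeta_1,\dots,\cos\zeta_d)$ is at most 0 for real $\zeta$ and at most $Q$ for $|\operatorname{Im}\zeta|\le c$. By the three-lines theorem it is at most $Q|\operatorname{Im}\zeta|/c$ there. A point at small distance $t$ from the cube corresponds to $|\operatorname{Im}\zeta|\le Ct^{1/2}$.

(b) We use a variant of an argument of Walsh (1968). The members of $\mathcal U$ are uniformly bounded above near $M$. For $a=\infty$ they are at most $\log(1+|z|)+C$, because $M$ contains a cube.

Let $v\in\mathcal U$, let $z_1$ range over a compact subset of $T$, and let $t>0$ be small. The map $z\mapsto(1-t)z+tz_1$ takes $M$ to within $Ct$ of $M$. By (a) and the convexity of $\phi$, the function $v((1-t)z+tz_1)-Ct^{1/2}$ belongs to $\mathcal U$. Hence

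$$u((1-t)z+tz_1)\le u(z)+Ct^{1/2}.$$

Taking $z_1$ on a fixed small sphere about $z$ shows that $u$ is locally Hölder continuous. It is therefore psh. The class $\mathcal U$ is invariant under conjugation.

(c) The function equal to $\max(u,v)$ on $O$ and to $u$ elsewhere belongs to $\mathcal U$.

(d) We have $u\ge c|y|$ on bounded sets. For $a<\infty$ this holds because $|y|\in\mathcal U$. For $a=\infty$, use the extremal function of a cube containing $M$. If $x'$ is real and not in $M$, take a small ball of radius $2r$ about $x'$ and let $v=\eta\{r^2-\operatorname{Re}(z-x')\cdot(z-x')\}$. On the boundary of the ball, $v=\eta(2|y|^2-3r^2)\le u$ for small $\eta$. By (c), $u(x')\ge\eta r^2$. ∎

**PROOF OF PROPOSITION 2.1.** Put $U=u\circ\Lambda$ and $\zeta=s+iy$. Choose $r$ so small that on $|\zeta|\le2r$ the function $U$ is at most $a/2$ and vanishes exactly at the real points.

The comparison in Proposition 4.1(c) carries over to $U$ on the ball $|\zeta|<r$, with the real points in place of $M$. To see this, apply it to $z\mapsto\max\{v(\zeta):\Lambda(\zeta)=z\}$. This function is continuous, and psh off the branch hypersurface, hence psh.

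Consider

$$\psi(\zeta)=|y|^2-(|s|-r/2)_+^2=\sup_{s'\in\mathbb R^d,\ |s'|\le r/2}\{-\operatorname{Re}(\zeta-s')\cdot(\zeta-s')\}.$$

It is psh, nonpositive at real points and nonnegative for $|\zeta|\le r/2$. On the sphere $|\zeta|=r$ it is strictly negative wherever $U=0$. By compactness, $\eta(|y|+\psi)<U$ on that sphere for small $\eta$. Comparison gives the lower bound, and the half-disc bound gives the upper bound, in

$$c|y|\le U(\zeta)\le C|y|,\qquad|\zeta|\le r/2.\tag{4.1}$$

Similarly, given $\epsilon>0$, we have $(1+\epsilon)^{-1}U+\eta\psi<U$ on the sphere for small $\eta$. By continuity this remains true when the first $U$ is translated by a sufficiently small real vector. Comparison then gives a $\delta>0$ such that

$$U(s+iy)\le(1+\epsilon)\,U(s'+iy),\qquad|s|,|s'|,|y|\le\delta.\tag{4.2}$$

We next show that $U(iy)$ is nearly convex. Let $Q\ge1$ and $|y_0|,|y_1|\le\delta/(2Q)$. Consider the subharmonic function $U(iy_0+(\mu+i\nu)(y_1-y_0))$ on the rectangle $|\mu|\le Q$, $0\le\nu\le1$. The function $\beta(\mu,\nu)=\nu(3\mu^2+1-\nu^2)/(3Q^2)$ is harmonic and nonnegative there, and is at least $\nu$ when $|\mu|=Q$. By (4.2) on the horizontal sides and (4.1) on the vertical sides, a harmonic majorant is

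$$(1+\epsilon)\{(1-\nu)U(iy_0)+\nu U(iy_1)\}+C|y_0|\beta(\mu,1-\nu)+C|y_1|\beta(\mu,\nu).$$

Set $\mu=0$, take $Q$ large and use the lower bound in (4.1). For all sufficiently small $y_0,y_1$ we obtain

$$U\big(i(1-\nu)y_0+i\nu y_1\big)\le(1+2\epsilon)\{(1-\nu)U(iy_0)+\nu U(iy_1)\}.\tag{4.3}$$

Let $h_t(y)=U(ity)/t$. Taking $y_0=0$ in (4.3) gives $h_{t'}(y)\le(1+2\epsilon)h_t(y)$ for $t'<t$ and $t$ small. Hence $h=\lim_{t\downarrow0}h_t$ exists. It is positively homogeneous, convex by (4.3), even by conjugation, and positive away from 0 by (4.1). It inherits from $U$ the evenness in each of the first $q$ coordinates.

For unit vectors with $\nu=|y-y'|\le1$, write $y'=(1-\nu)y+\nu y''$ with $|y''|\le2$. Then (4.3) gives $h_t(y')\le(1+2\epsilon)\{h_t(y)+2C|y-y'|\}$ for small $t$. The convergence is therefore uniform on the unit sphere. With (4.2), this proves (2.2).

Now let $a<\infty$ and let $x$ be interior. Since $u\ge|y|$, we have $\Gamma\supset B$. If $M=\mathbb R^d$, the three-lines theorem gives $u\le|y|$ for $|y|<\alpha a$, so $\Gamma=B$.

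If $M\subset\{x':e\cdot x'\ge c_0\}$ with $|e|=1$, then $u(z)\ge u_1(e\cdot z-c_0)$, where $u_1$ is the extremal function of $[0,\infty)$. It suffices to show that the normal derivative of $u_1$ exceeds 1 on $(0,\infty)$. By Poisson modification, $u_1$ is harmonic on $\{u_1<\phi\}\setminus[0,\infty)$. If the derivative were 1 at some point, Hopf's lemma would give $u_1=y$ on a half-disc. Since $y<\phi(y)$ for $0\le y<\alpha a$, this identity would continue throughout that strip. Then $u_1=|y|<\phi$ near $z=-1$, where $u_1$ must be harmonic. This is a contradiction. ∎

We now put the three cases in a common form. Let $\delta_n=Nb$, which is 1 if $a>0$ and $a_n$ if $a=0$. Replace each function $g$ by $\delta_n^{d/2}g(x+\delta_nz)$, and carry both norms along. The region becomes $E_n=(E-x)/\delta_n$, with weight $\rho_n(z)=\rho(x+\delta_nz)$. The penalty keeps its form and its value of $L$, with $\ell/\delta_n$ in place of $\ell$.

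Through the proof of Theorem 3.1, $\ell$, $a_n$ and $a$ denote the values after this substitution. Thus $a_n=a=1$ in cases (II) and (III), and always $0<a\le\infty$. If $a<\infty$, then $L=Na_n=(\ell N)^\alpha$. If $a=\infty$, then $\alpha>1$, and $\varrho=\ell N^{1-1/\alpha}=a_n(\log a_n)^{1/\alpha-1}$ satisfies

$$\varrho\to\infty,\qquad N\log\varrho\sim L,\qquad N=o(L).\tag{4.4}$$

In either event $1/\ell\le N$ for large $n$.

Let $M=E-x$ in case (I) and $M=E_x$ otherwise. The sets $E_n$ satisfy the cone condition with a common $\Pi$, and $\operatorname{dist}(\cdot,E_n)\to\operatorname{dist}(\cdot,M)$ locally uniformly.

In cases (I) and (II), put $z_0=0$ and $\Psi_n(w)=(\Psi(\delta_nw)-x)/\delta_n$. In case (III), put $\Psi_n(w)=z_0+w$. Then $\Psi_n$ is a chart for $E_n$ at $z_0$, and it converges on a fixed complex neighborhood of 0 to a chart for $M$. Let $\Lambda_n$ and $\Lambda$ be the associated maps. From now on $u$ and $h$ refer to $M$ and $z_0$. The point $x_n(s)$ has become $\Lambda_n(s/N)$.

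**PROPOSITION 4.2.** *Uniformly over $\|g\|\le1$:*

(a) *$|g|\le e^{CN}$ within a fixed distance of $E_n$ in $\mathbb C^d$;*

(b) *$|g|\le CN^d$ within distance $N^{-2}$ of $E_n$;*

(c) *$|g|\le\exp\{Nu+o(N)\}$ on each compact subset of $T$.*

**PROOF.** For $0<\epsilon<1$ the function $S(\xi)e^{2(1-\epsilon)|\xi|^\alpha}$ is integrable. Fourier inversion and the Cauchy–Schwarz inequality give a holomorphic extension of $g$ with

$$|g(z)|\le C_\epsilon N^{d/2}\exp\Big[L+\sup_{t\ge0}\{t|y|-(1-\epsilon)(\ell t)^\alpha\}\Big].\tag{4.5}$$

If $a<\infty$, this proves (a). It also gives $N^{-1}\log|g|\le\phi+o(1)$ on compact subsets of $T$.

If $a=\infty$, (4.5) gives $|g|\le e^{L+O(N)}$ on $|z|\le\varrho$. Let $p$ be the Taylor polynomial of $g$ of degree $\lfloor(1+\epsilon)N\rfloor$. By Cauchy's estimates and (4.4),

$$|g-p|\le e^{-\epsilon L+o(L)}\quad\text{on bounded sets}.\tag{4.6}$$

Thus $p$ is bounded in $L^2$ on a cube contained in $M$. The orthonormal Legendre polynomial of degree $j$ is bounded by $(j+1)^{1/2}|z+\sqrt{z^2-1}|^j$. Expanding $p$ in products of these polynomials gives (a).

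For (b), we may take $\Pi$ small. By (a), a Taylor polynomial of degree $C'N$ approximates $g$ to within 1 on a fixed neighborhood of any copy of $\Pi$ in $E_n$. That polynomial is bounded in $L^2$ on the copy, and its Legendre expansion gives (b).

For (c) with $a=\infty$, note that $\{(1+\epsilon)N\}^{-1}\log(|p|/CN^d)$ belongs to $\mathcal U$. Apply (4.6) and let $\epsilon\to0$.

For (c) with $a<\infty$, take any sequence with $\|g_n\|\le1$ and put $v_n=N^{-1}\log(|g_n|/CN^d)$. By (a), (b) and Proposition 4.1(a), $v_n\le C\operatorname{dist}(\cdot,E_n)^{1/2}$ near $E_n$. The upper regularization of $\limsup v_n$ is therefore in $\mathcal U$ or identically $-\infty$. Since $u$ is continuous, Hartogs' lemma gives (c). ∎

In the original coordinates, (b) and Cauchy's estimates show that

$$\sup_E|g|\le Cb^{-d}\|g\|,\qquad\operatorname{Lip}_E(g)\le Cb^{-d-2}\|g\|.\tag{4.7}$$

Assumption 4 now gives, uniformly in $g_1$ and $g_2$,

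$$|\langle g_1,g_2\rangle_n-\langle g_1,g_2\rangle|\le o(1)\,\|g_1\|\,\|g_2\|.\tag{4.8}$$

To treat boundary and interior points together, we add $q$ variables. Let $D=d+q$ and identify $\mathbb C^d$ with $\mathbb C^d\times\{0\}\subset\mathbb C^D$. Extend $\Lambda_n$ and $\Lambda$ by replacing $\zeta_j^2$ with $\zeta_j^2+\zeta_{d+j}^2$ for $j\le q$. For $s\in\mathbb R^D$, let $[s]\in\mathbb R^d$ have coordinates $(s_j^2+s_{d+j}^2)^{1/2}$ for $j\le q$ and $s_j$ for $q<j\le d$.

The norm $h$ is nondecreasing in $|y_j|$ for $j\le q$. Hence $h^\sharp(y)=h([y])$ is a norm, with dual ball $\Gamma^\sharp=\{\xi:[\xi]\in\Gamma\}$. If $\omega^2=\omega_1^2+\omega_2^2$, then $(\operatorname{Im}\omega)^2\le(\operatorname{Im}\omega_1)^2+(\operatorname{Im}\omega_2)^2$. Thus (2.2) implies

$$u(\Lambda(\zeta))\le(1+o(1))\,h^\sharp(y)\qquad\text{as }\zeta\to0\text{ in }\mathbb C^D.\tag{4.9}$$

By polar coordinates, $\rho_n\,dz$ on $E_n$ near $z_0$ is the image under $\Lambda_n$ of a measure $j_n(s)\,ds$ on $\mathbb R^D$. The density $j_n$ is bounded above and away from 0, and $j_n(s_n)\to\kappa^2:=\pi^{-q}\rho(x)$ whenever $s_n\to0$. Put

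$$g^*(\zeta)=\kappa N^{-D/2}g(\Lambda_n(\zeta/N)).$$

Let $\mathcal B$ be the space of $F\in L^2(\mathbb R^D)$ which depend only on $[s]$ and whose Fourier transforms are supported in $\Gamma^\sharp$. Its reproducing kernel is the average of $(2\pi)^{-D}\int_{\Gamma^\sharp}e^{i\xi\cdot(s-t)}d\xi$ over rotations of $t$ in the $q$ planes. For $s,t\in\mathbb R^d$, polar coordinates show that this is $\pi^{-q}K(s,t)$.

The next two propositions identify $\mathcal B$ as the local limit of $H$.

**PROPOSITION 4.3.** *If $\|g_n\|$ is bounded, then a subsequence of $g_n^*$ converges locally uniformly to a member of $\mathcal B$.*

**PROOF.** Fix $\epsilon>0$. By (4.9), Proposition 4.2(c) and the continuity of $u$, there is an $r>0$ such that

$$|g_n(\Lambda_n(\zeta))|\le\exp\{(1+\epsilon)Nh^\sharp(y)+o(N)\},\qquad|\zeta|\le3r.$$

For a real unit vector $e$, consider

$$\frac12\log\int_{|s|\le r}|g_n(\Lambda_n(s+\omega e))|^2ds-(1+\epsilon)Nh^\sharp(e)\operatorname{Im}\omega$$

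on the upper half-disc of radius $r$. This function is subharmonic. It is at most $C$ on the diameter, because $\|g_n\|$ is bounded, and at most $o(N)$ everywhere. By the half-disc bound it is at most $C+o(N)t$ at $\omega=it$, uniformly in $e$. After rescaling,

$$\int_{|s|\le Nr}|g_n^*(s+iy)|^2ds\le C\exp\{2(1+\epsilon)h^\sharp(y)+o(1)|y|\},\qquad|y|\le Nr.$$

The $g_n^*$ therefore form a normal family on $\mathbb C^D$. Any limit $G$ is entire, has the required rotation invariance, and satisfies

$$\int|G(s+iy)|^2ds\le C_\epsilon e^{2(1+\epsilon)h^\sharp(y)}$$

for every $\epsilon$ and $y$. By Plancherel's theorem for tubes [Stein and Weiss (1971), Chapter III], the left side is $(2\pi)^{-D}\int|\mathcal FG|^2e^{-2\xi\cdot y}d\xi$. Letting $y\to\infty$ along rays shows that $\mathcal FG$ vanishes outside $(1+\epsilon)\Gamma^\sharp$. ∎

**PROPOSITION 4.4.** *Let $F\in\mathcal B$ have a smooth Fourier transform supported in the interior of $\Gamma^\sharp$. Then there are $f_n\in H$ such that $f_n^*\to F$ locally uniformly on $\mathbb R^D$ and*

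$$\int_{E_n}|f_n|^2\rho_n\to\int|F|^2,\qquad J(f_n)\to0.$$

**PROOF.** Choose $\theta<1$ such that $\mathcal FF$ is supported in $\theta^3\Gamma^\sharp$. Then $|F(\zeta)|\le Ce^{\theta^3h^\sharp(y)}$. Let $m$ be the characteristic function of a smooth even probability density on $\mathbb R^d$ supported in $|\xi|\le(1-\theta)/4$. Then

$$m(z)=1+O(|z|^2)\ \text{ near }0,\qquad|m(z)|\le e^{(1-\theta)|y|/4}\min(1,C_0/|z|).\tag{4.10}$$

If $a<\infty$, put $R=|z_0|+C_0e^a+1$. If $a=\infty$, choose $R$ so that $M\subset\{|z|\le R\}$.

*Step 1: a local function.* By (2.2), choose a small $r$ such that $u(\Lambda(\zeta))\ge\theta h(y)$ for $\zeta\in\mathbb C^d$ with $|\zeta|\le2r$. Choose $\eta>0$ so small that

$$2\eta|y|^2\le(\theta^2-\theta^3)h(y)\ \text{ for }|y|\le2r,\qquad\gamma:=\eta r^2/4\le(1-\theta)a/8.$$

Define $F_n$ near $z_0$ by

$$F_n(\Lambda_n(\zeta))=\kappa^{-1}N^{D/2}F(N\zeta)\,e^{-\eta N\zeta\cdot\zeta}.$$

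By rotation invariance, the right side is an entire function of the $\zeta_j^2+\zeta_{d+j}^2$ and the remaining coordinates. Hence $F_n$ is well defined and holomorphic. Our choices give, for $z=\Lambda_n(\zeta)$ with $\zeta\in\mathbb C^d$ and $|\zeta|\le2r$,

$$|F_n(z)|\le\exp N\{\theta u(z)-\eta|\zeta|^2+o(1)\}.\tag{4.11}$$

Let $\chi_n$ be smooth cutoff functions with uniformly bounded gradients, equal to 1 on the image of $\{\zeta\in\mathbb C^d:|\zeta|\le r\}$ and supported in the image of $\{\zeta\in\mathbb C^d:|\zeta|<2r\}$. By (4.11),

$$|F_n\bar\partial\chi_n|\le\exp N\{\theta u-4\gamma+o(1)\}.\tag{4.12}$$

*Step 2: a holomorphic correction.* Choose $\tau\in(1/2,1)$ such that $|u(\tau^2z)-u(z)|\le\gamma$ on $\{|z|\le R+1,\ |y|\le a/2\}$. For small $r$ this set contains the supports of the $\chi_n$.

We use Theorem 4.4.2 of Hörmander (1990): if $\varphi$ is psh on a pseudoconvex domain and $\omega$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\omega|^2e^{-\varphi}<\infty$, then $\bar\partial v=\omega$ has a solution with

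$$\int|v|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|\omega|^2e^{-\varphi}.$$

Apply this on the convex domain $\tau^{-2}T$, with $\varphi(z)=2N\theta u(\tau^2z)$ and $\omega=F_n\bar\partial\chi_n$. By (4.12), the solution $v_n$ has weighted norm at most $e^{-3\gamma N+o(N)}$. The function $G_n=\chi_nF_n-v_n$ is holomorphic, and by (4.11) its weighted norm is at most $e^{\gamma N+o(N)}$.

On a ball $O$ with center $z$ and radius $t$ one has

$$|v(z)|\le C\big\{t^{-d}\|v\|_{L^2(O)}+t\sup_O|\bar\partial v|\big\}$$

[Hörmander (1983), Lemma 15.1.8]. Take $t=1/N$ and $z\in E_n$ with $|z|\le R$. On $O$ we have $u=o(1)$ and $\varphi\le2N(\gamma+o(1))$. Therefore

$$|v_n|\le e^{-2\gamma N+o(N)}\quad\text{on }E_n\cap\{|z|\le R\}.\tag{4.13}$$

*Step 3: the penalty for $a<\infty$.* By convexity, $\phi(\tau^2y')\le\phi(\tau y)+\gamma$ when $|y'-y|$ is less than a fixed small number. The submean value inequality then gives, for large $n$,

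$$|G_n(z)|\le(1+|z|^2)\exp N\{\theta\phi(\tau y)+3\gamma\},\qquad z\in\tau^{-1}T.$$

Put $f_n(z)=m(z-z_0)^{\lfloor N\rfloor}G_n(z)$. Since $|y|\le2\phi(\tau y)$ and $\phi\ge a$, (4.10) and the choice of $\gamma$ give

$$|f_n(z)|\le(1+|z|^2)\min\Big(1,\frac{C_0}{|z-z_0|}\Big)^{\lfloor N\rfloor}\exp N\{\phi(\tau y)-\gamma\}.$$

By the choice of $R$, the integral of $|f_n|^2$ over the real points with $|z|>R$ tends to 0.

Shift the contour in the Fourier integral and minimize over $y$. Convex duality in (2.1), which uses $\alpha\ge1$, gives

$$|\mathcal Ff_n(N\xi)|\le C\exp N\{a-a\tau^{-\alpha}|\xi|^\alpha-\gamma\}.$$

By Assumption 2,

$$P(N\xi)^{1/2}\le C_\epsilon\exp N\{(1+\epsilon)a_n|\xi|^\alpha-a_n\}.$$

Taking $1+\epsilon<\tau^{-\alpha}$ shows that $J(f_n)\to0$.

*Step 4: the penalty for $a=\infty$.* Now $u\le\log(1+|z|)+C$. The submean value inequality gives $|G_n(z)|\le e^{CN}(1+|z|)^k$ with $k=\lceil\theta N\rceil+2$, so $G_n$ is a polynomial. Put

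$$f_n(z)=m((z-z_0)/\varrho)^{k+d}\,G_n(z).$$

At real points the first factor is at most $\{C\varrho/(1+|z|)\}^{k+d}$ in modulus. By (4.4),

$$\|f_n\|_{L^2(\mathbb R^d)}\le e^{CN}\varrho^{k+d}=e^{\theta L+o(L)}.$$

The transform of $f_n$ is supported in $|\xi|\le N/\varrho$. There $|\ell\xi|^\alpha\le N$, so $P^{1/2}\le e^{-L+o(L)}$. Again $J(f_n)\to0$.

*Step 5: convergence.* In both cases $f_n=m_nG_n$, where $|m_n|\le1$ on $\mathbb R^d$ and $m_n(\Lambda_n(s/N))\to1$ locally uniformly. The function $(m_n\chi_nF_n)^*$ is bounded by $|F|$ at real points and tends to $F$ locally uniformly. Dominated convergence, (4.13) and the tail estimate in Step 3 give the remaining assertions. ∎

**PROOF OF THEOREM 3.1.** Let $t_n\to t$ in $\mathbb R^d$, and define $g_n\in H$ by

$$\langle g,g_n\rangle_n=g^*(t_n)\qquad\text{for all }g\in H.$$

Undoing the changes of scale gives

$$g_n^*(s)=\pi^{-q}\rho(x)\,b^dN^{-q}\,W(x_n(s),x_n(t_n)),\qquad s\in\mathbb R^d.$$

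By Proposition 4.3 and (4.8), the functionals $g\mapsto g^*(t_n)$ have bounded norms. So $\|g_n\|$ is bounded, and every subsequence has a further subsequence along which $g_n^*\to G\in\mathcal B$.

Take $F$ and $f_n$ as in Proposition 4.4, and let $E_{n,Q}=\{\Lambda_n(s/N):s\in\mathbb R^D,\ |s|\le Q\}$. The contribution of $E_{n,Q}$ to $\langle f_n,g_n\rangle$ tends to $\int_{|s|\le Q}F\bar G$. The rest of $\|f_n\|^2$, including the penalty, tends to $\int_{|s|>Q}|F|^2$. Using the Cauchy–Schwarz inequality and (4.8), and letting $Q\to\infty$, we obtain

$$\int F\bar G=\lim\langle f_n,g_n\rangle_n=\lim f_n^*(t_n)=F(t).$$

Such $F$ are dense in $\mathcal B$. Hence $G$ is the reproducing kernel of $\mathcal B$ at $t$, and the whole sequence converges to it. Since $t_n\to t$ was arbitrary, the theorem follows.

We record one further consequence. We have $\|g_n\|_n^2=g_n^*(t_n)\to G(t)=\int|G|^2$, while the sets $E_{n,Q}$ contribute $\int_{|s|\le Q}|G|^2$ to $\|g_n\|^2$ in the limit. By (4.8),

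$$J(g_n)\to0,\qquad\lim_{Q\to\infty}\limsup_n\int_{E_n\setminus E_{n,Q}}|g_n|^2\rho_n=0.\tag{4.14}$$

∎

We return to the original coordinates and write $W_t=W(\cdot,t)$.

**PROOF OF THEOREM 3.2.** The reproducing property gives

$$\operatorname{cov}(\hat f(s),\hat f(t))=\frac{\sigma^2}n\{W(s,t)-J(W_s,W_t)\}.$$

Part (a) follows from Theorem 3.1 and (4.14).

For (b), let

$$e_n=b^{d/2}\big\{W_{x_n}-\rho(x_n)^{-1}b^{-d}k_\Gamma((x_n-\cdot)/b)\big\}.$$

Theorem 3.1, (4.14) and the square integrability of $k_\Gamma$ give $\int_Ee_n^2\rho\to0$. By (4.7), $e_n^2$ has Lipschitz constant $O(b^{-2d-2})$. Assumption 4 then gives $n^{-1}\sum_ie_n(X_i)^2\to0$, which proves (b).

For (c), the bias at $x_n$ is $-J(f,W_{x_n})$. By (4.14) its square is at most

$$J(f)J(W_{x_n})=o\big(W(x_n,x_n)/n\big).$$

Next, (4.7) and (4.8) give $W(x_n,X_i)^2\le Cb^{-2d}W(x_n,x_n)$, whereas $\sum_iW(x_n,X_i)^2\sim nW(x_n,x_n)$. Taking the distance to the design as a test function shows that $\Delta_n\ge cn^{-1/d}$. Assumption 4 therefore implies $nb^{2d}\to\infty$. The largest squared weight is thus negligible relative to the sum, and Lindeberg's theorem applies. ∎

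**PROOF OF THEOREM 3.3.** We have

$$\operatorname{tr}A=\frac1n\sum_iW(X_i,X_i),\qquad\operatorname{tr}A-\operatorname{tr}A^2=\frac1n\sum_iJ(W_{X_i}).$$

By (4.7), (4.8) and duality, $\|W_t\|_n\le Cb^{-d}$ and $\|W_s-W_t\|_n\le Cb^{-d-2}|s-t|$. Both averages may therefore be replaced by integrals against $\rho$, with error $o(1)$.

At each interior point, $\rho(x)b^dW(x,x)\to(2\pi)^{-d}|\Gamma_{E,a}(x)|$ and $b^dJ(W_x)\to0$. The boundary has measure zero, and $J(W_x)\le W(x,x)$. It remains only to dominate $b^dW(x,x)$.

Take a chart $\Psi$ and a small box $[0,r]^q\times[-r,r]^{d-q}$. If $\|g\|\le1$, then by Proposition 4.2(a), $g\circ\Psi$ is within 1 of a polynomial of degree $C/b$ on the box. The square of an orthonormal Legendre polynomial is at most $C(1-t^2)^{-1/2}$ [Szegő (1975), Theorem 7.3.3]. Hence, on the box with $r/2$ in place of $r$,

$$W(\Psi(w),\Psi(w))=\sup_{\|g\|_n\le1}|g(\Psi(w))|^2\le Cb^{-d}\prod_{j\le q}w_j^{-1/2}.$$

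The product is integrable, and finitely many such charts cover $E$. Dominated convergence completes the proof. ∎

## 5. Concluding remarks

The comparison in Theorem 3.2(b) concerns the weights in mean square, and so the random parts of the two estimates. We have not compared their biases. The kernel $k_\Gamma$ is not integrable, so such a comparison would require information on the distant tails of $W$. We have also given no rate of convergence, and the power of $b$ in Assumption 4 was chosen for convenience. Boundary points that are smooth but not analytic, and data-dependent choices of $\ell$ and $\lambda$, remain to be studied.

## References

BANDTLOW, O. F. and NIVOCHE, S. (2022). New solution of a problem of Kolmogorov on width asymptotics in holomorphic function spaces. *J. Eur. Math. Soc.* **24** 2493–2532.

BARTHELMÉ, S., AMBLARD, P.-O., TREMBLAY, N. and USEVICH, K. (2023). Gaussian process regression in the flat limit. *Ann. Statist.* **51** 2471–2505.

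BEDFORD, E. and TAYLOR, B. A. (1986). The complex equilibrium measure of a symmetric convex set in $\mathbb R^n$. *Trans. Amer. Math. Soc.* **294** 705–717.

BERMAN, R. J. and ORTEGA-CERDÀ, J. (2018). Sampling of real multivariate polynomials and pluripotential theory. *Amer. J. Math.* **140** 789–820.

BURNS, D., LEVENBERG, N., MA'U, S. and RÉVÉSZ, SZ. (2010). Monge–Ampère measures for convex bodies and Bernstein–Markov type inequalities. *Trans. Amer. Math. Soc.* **362** 6325–6340. arXiv:0705.1095.

HÖRMANDER, L. (1983). *The Analysis of Linear Partial Differential Operators II*. Springer, Berlin.

HÖRMANDER, L. (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, Amsterdam.

HUANG, X. (2026). Polynomial spaces are locally Paley–Wiener: spectral geometry and sampling redundancy. arXiv:2611.25844.

KARVONEN, T. and OATES, C. J. (2026). Why not to use the Gaussian kernel. arXiv:2608.26974.

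KLIMEK, M. (1991). *Pluripotential Theory*. Clarendon Press, Oxford.

KROÓ, A. and LUBINSKY, D. S. (2013a). Christoffel functions and universality in the bulk for multivariate orthogonal polynomials. *Canad. J. Math.* **65** 600–620.

KROÓ, A. and LUBINSKY, D. S. (2013b). Christoffel functions and universality on the boundary of the ball. *Acta Math. Hungar.* **140** 117–133.

LUBINSKY, D. S. (2008). Universality limits in the bulk for arbitrary measures on compact sets. *J. Anal. Math.* **106** 373–394.

MESSER, K. (1991). A comparison of a spline estimate to its equivalent kernel estimate. *Ann. Statist.* **19** 817–829.

NYCHKA, D. (1995). Splines as local smoothers. *Ann. Statist.* **23** 1175–1197.

PARKER, R. L. and SHURE, L. (1982). Efficient modeling of the earth's magnetic field with harmonic splines. *Geophys. Res. Lett.* **9** 812–815.

RASMUSSEN, C. E. and WILLIAMS, C. K. I. (2006). *Gaussian Processes for Machine Learning*. MIT Press.

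SCHWARZ, K. and KRIVOBOKOVA, T. (2016). A unified framework for spline estimators. *Biometrika* **103** 121–131.

SILVERMAN, B. W. (1984). Spline smoothing: The equivalent variable kernel method. *Ann. Statist.* **12** 898–916.

SOLLICH, P. and WILLIAMS, C. K. I. (2005). Using the equivalent kernel to understand Gaussian process regression. In *Advances in Neural Information Processing Systems* **17**. MIT Press.

STEIN, E. M. and WEISS, G. (1971). *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton Univ. Press.

SZEGŐ, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., Providence.

WALSH, J. B. (1968). Continuity of envelopes of plurisubharmonic functions. *J. Math. Mech.* **18** 143–148.

WIDOM, H. (1964). Asymptotic behavior of the eigenvalues of certain integral equations. II. *Arch. Rational Mech. Anal.* **17** 215–229.
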